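\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\theoremstyle{plain}
\newtheorem{lem}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{A\arabic{assumption}}
\theoremstyle{remark}
\newtheorem{rem}{\bf Remark}

\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\DeclareMathOperator*{\argmin}{arg\,min}

\begin{document}

\title{A Short Convergence Proof for Asynchronous Consensus ADMM Over Heterogeneous Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the convergence theorem of Kumar, Jain, and Rajawat for the non-convex alternating direction method of multipliers (ADMM) with delayed gradients and skipped updates. The proof works with the objective function in place of the augmented Lagrangian. The objective decreases up to a residual, and the residual at each node is bounded by the distance recently traveled by the consensus variables. The argument applies under a weaker condition on the penalty parameters, which is linear rather than quadratic in the delay and involves neither the node degrees nor the update frequencies. It also covers the majorized variant of the algorithm.
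\end{abstract}

\section{Introduction}
Many estimation and control tasks in networks amount to minimizing a sum of local costs, each known to one node and involving only the variables in its neighborhood. Consensus ADMM solves such problems by exchanging messages between neighbors \cite{boyd}. When the nodes differ in speed or energy, some of them must be allowed to reuse old gradients and to skip updates. Kumar, Jain, and Rajawat \cite{kjr} proposed an ADMM algorithm with both features. Their main result \cite[Thm.~1]{kjr} is that, for smooth non-convex costs and large enough penalty parameters, the successive differences of the iterates vanish and the limit points are stationary.

The proof in \cite{kjr} follows the approach developed by Hong, Luo, and Razaviyayn \cite{hlr} and extended to delayed gradients by Hong \cite{hong}. The change in the augmented Lagrangian is split into three parts, one for each group of variables. The part due to the local copies is estimated through a chain of comparisons with linearized models, and another argument bounds the Lagrangian from below. Related asynchronous ADMM algorithms have also been analyzed through the augmented Lagrangian \cite{chang,zhu}.

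The first contribution of this work is a proof that needs none of these steps. Only the consensus update is treated as a descent step, while the other two updates serve to bound its error. Since the consensus variables are feasible, the objective is automatically bounded from below along the iterates. What remains is the classical summation argument for partially asynchronous gradient methods \cite[Sec.~7.5]{bt}; the debts to earlier work are detailed in Remark~\ref{related}. The second contribution is the weaker penalty condition \eqref{cond} that comes out of the proof. The third is a proof of \cite[Thm.~2]{kjr}, on the majorized ADMM, obtained by changing a single estimate.

Sec.~\ref{sec:prob} states the problem, Sec.~\ref{sec:admm} presents the algorithm and the theorem, Sec.~\ref{sec:maj} treats the majorized variant, and Sec.~\ref{sec:con} concludes. Appendices~\ref{app:lem} and~\ref{app:thm} contain the entire proof of the main theorem. Appendices~\ref{app:maj} and~\ref{app:freq} are supplements on which it does not depend.

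\section{Problem Formulation}\label{sec:prob}
This section recalls the setting of \cite{kjr} and specifies the stationarity conditions.

\subsection{Partially separable form}
The nodes $1,\ldots,K$ form an undirected graph, and $\N_k$ consists of node $k$ and its neighbors. Thus $j\in\N_k$ if and only if $k\in\N_j$. Node $j$ owns a variable $z_j\in\cX_j\subset\R^{n_j}$. With $\z:=(z_j)_{j=1}^K$, $\z_k:=(z_j)_{j\in\N_k}$, and $\cX:=\prod_j\cX_j$, the problem is
\begin{equation}\label{prob}
\mathsf P:=\min_{\z\in\cX}F(\z),\quad
F(\z):=\sum_{k=1}^K\big(g_k(\z_k)+h_k(z_k)\big).
\end{equation}
All functions are real-valued. Each $g_k$ is differentiable and may be non-convex, while each $h_k$ is convex, hence continuous, and may be non-smooth.

\subsection{Consensus form and stationarity}
In the consensus form of \eqref{prob}, the argument of $g_k$ is replaced by a local copy $\x_k=(x_{kj})_{j\in\N_k}$, and the constraint $\x_k=\z_k$ is given a multiplier $\y_k=(y_{kj})_{j\in\N_k}$. Let $\bar h_j$ equal $h_j$ on $\cX_j$ and $+\infty$ elsewhere. For $z\in\cX_j$, the inclusion $v\in\partial\bar h_j(z)$ then means that
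\begin{equation}\label{subgrad}
h_j(u)\ge h_j(z)+\ip{v}{u-z}\quad\text{for all }u\in\cX_j.
\end{equation}
A point $(\x^\star,\z^\star,\y^\star)$ is \emph{stationary} if, for all $k$ and $j$,
\begin{subequations}\label{kkt}
\begin{gather}
\nabla g_k(\x_k^\star)+\y_k^\star=0,\label{kkta}\\
\textstyle\sum_{k\in\N_j}y_{kj}^\star\in\partial\bar h_j(z_j^\star),\label{kktb}\\
\x_k^\star=\z_k^\star,\qquad\z^\star\in\cX.\label{kktc}
\end{gather}
\end{subequations}

\section{Distributed Asynchronous ADMM}\label{sec:admm}
This section describes the iteration in \cite[Algorithm~2]{kjr} and states its convergence properties.

\subsection{Optional and delayed updates}
The starting point $(\x^1,\z^1,\y^1)$ is arbitrary, and node $k$ has a penalty parameter $\rho_k>0$. At time $t$, the nodes $j$ in a set $\cS^t$ compute
\begin{multline}\label{zup}
z_j^{t+1}=\argmin_{u\in\cX_j}\ h_j(u)\\
+\sum_{k\in\N_j}\Big(\ip{y_{kj}^t}{x_{kj}^t-u}+\frac{\rho_k}{2}\norm{x_{kj}^t-u}^2\Big),
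\end{multline}
and the others keep $z_j^{t+1}=z_j^t$.\footnote{The minimization \eqref{zup} is the update that is defined and analyzed in \cite{kjr}. The proximal shorthand given for it there omits the weight $\sum_{k\in\N_j}\rho_k$. Read literally, that shorthand is \eqref{zup} with $h_j$ multiplied by this weight.} Every node $k$ then sets
\begin{align}
\x_k^{t+1}&=\z_k^{t+1}-\frac1{\rho_k}\big(\nabla g_k(\z_k^{[t+1]})+\y_k^t\big),\label{xup}\\
\y_k^{t+1}&=\y_k^t+\rho_k(\x_k^{t+1}-\z_k^{t+1}).\label{yup}
\end{align}
The time stamp $[t]$ depends on $k$ and satisfies $t-T_k\le[t]\le t$ for an integer $T_k\ge0$. It need not be monotone in $t$.

Node $k$ performs \eqref{zup} with frequency $f_k\in(0,1]$. As in the discussion after \cite[Lemma~1]{kjr}, this means that it updates at least $f_kT$ times in each successive block of $T$ iterations, for some finite $T$. The only consequence needed here is that, for some finite $B$ (such as $2T$), every node updates at least once in any $B$ consecutive iterations. Other meanings of frequency are examined in Appendix~\ref{app:freq}.

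\begin{rem}\label{related}
The ingredients of the proof are known. That the multipliers are negated old gradients is used in both \cite{hong} and \cite{kjr}, where it bounds the change in the multipliers. For a randomized relative of the algorithm, Hajinezhad \emph{et al.}\ \cite{nestt} used the same identity to obtain a primal-only iteration and a potential function built on the objective. Here, eliminating $\x$ and $\y$ turns \eqref{zup} into a proximal gradient step that uses $2\nabla g_k(\z_k^{[t]})-\nabla g_k(\z_k^{[t-1]})$ in place of $\nabla g_k(\z_k^t)$. This is a delayed, blockwise form of the forward-reflected-backward method of Malitsky and Tam \cite{mt}, which was studied for non-convex problems in \cite{ww}.

Absorbing delay errors into a sum of squared steps, and then passing to the limit along nearby update times, is the method of Bertsekas and Tsitsiklis \cite[Sec.~7.5]{bt}. The closest proof of this kind is that of Zhou \emph{et al.}\ \cite[Thms.~5 and~6]{zhou}, for unreflected gradients and a common step size; locally chosen step sizes appear in \cite{uh}. The present paper observes that this method applies directly to \eqref{zup}--\eqref{yup}, and that grouping the terms by cost function gives a node-by-node condition implied by that of \cite{kjr}. No result of these works is invoked.
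\end{rem}

\subsection{Convergence analysis}
The assumptions are those of \cite{kjr}.

\begin{assumption}\label{A1}
Each $\nabla g_k$ is Lipschitz continuous with constant $L_k>0$.
\end{assumption}

\begin{assumption}\label{A2}
Each $\cX_j$ is nonempty, convex, and compact. In particular, $\mathsf P$ is finite.
\end{assumption}

\begin{assumption}\label{A3}
For each $k$, $\rho_k>7L_k$ and
\[
\frac{\rho_kf_k}{2}>\Big(\frac{7L_k}{2\rho_k^2}+\frac1{\rho_k}\Big)|\N_k|L_k^2(T_k+1)^2+\frac{|\N_k|L_kT_k^2}{2}.
\]
\end{assumption}

Assumption \eqref{A3} gives $\rho_k>\max\{7,T_k^2\}L_k$. Since $2T_k+3$ is at most $7$ when $T_k\le2$ and at most $T_k^2$ when $T_k\ge3$, it follows that
\begin{equation}\label{cond}
\rho_k>\big(2T_k+\tfrac52\big)L_k\quad\text{for all }k.
\end{equation}
Nothing else from \eqref{A3} will be used.

The analysis tracks two numbers at each node, namely, the step length and the residual
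\begin{align*}
d_k^t&:=\norm{\z_k^{t+1}-\z_k^t},\\
e_k^t&:=\rho_k\norm{\x_k^t-\z_k^t}+\norm{\nabla g_k(\z_k^t)+\y_k^t}.
\end{align*}
Every node has updated by time $B$, so $\z^t\in\cX$ for $t>B$. Set $t_0:=B+2+\max_kT_k$.

\begin{lem}\label{lem}
Under \eqref{A1} and \eqref{A2}, the following hold for $t\ge t_0$.
\begin{enumerate}
\item[(a)] The objective decreases up to the residuals:
\[
F(\z^{t+1})-F(\z^t)\le\sum_{k}\Big(e_k^td_k^t-\big(\rho_k-\tfrac{L_k}2\big)(d_k^t)^2\Big).
\]
\item[(b)] Each residual is bounded by the recent steps:
\[
e_k^t\le2L_k\sum_{i=1}^{T_k+1}d_k^{t-i}.
\]
\end{enumerate}
\end{lem}

Lemma~\ref{lem} is proved in Appendix~\ref{app:lem}. When part (a) is summed over time, part (b) and \eqref{cond} ensure that the negative terms dominate. This gives the main result.

\begin{theorem}[{cf.\ \cite[Thm.~1]{kjr}}]\label{thm}
Assume \eqref{A1}--\eqref{A3}, or more generally \eqref{A1}, \eqref{A2}, and \eqref{cond}. Then the iterates of \eqref{zup}--\eqref{yup} have the following properties.
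\begin{enumerate}
\item[(a)] For every $k$, the differences $\z_k^{t+1}-\z_k^t$, $\x_k^{t+1}-\x_k^t$, and $\y_k^{t+1}-\y_k^t$ tend to zero.
\item[(b)] The sequence $(\x^t,\z^t,\y^t)$ is bounded, and each of its limit points satisfies \eqref{kkt}.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:thm}. Condition \eqref{kktb} is printed in \cite{kjr} with $\partial h_j$, which agrees with $\partial\bar h_j$ in the interior of $\cX_j$. On the boundary, the constraint has to be included, as it is here. For example, take $K=1$, $\cX=[0,1]$, $g_1(x)=x$, and $h_1=0$. Then $(x,z,y)=(0,0,-1)$ is optimal and is a fixed point of the algorithm, but $-1\notin\partial h_1(0)=\{0\}$.

\section{Majorized Asynchronous ADMM}\label{sec:maj}
The second algorithm of \cite{kjr} uses a surrogate $m_k(\x_k,\z_k)$ that majorizes $g_k(\x_k)$. The surrogate is convex and differentiable in $\x_k$, and its gradient in $\x_k$ satisfies $\nabla m_k(\z_k,\z_k)=\nabla g_k(\z_k)$ for $\z\in\cX$. The update \eqref{xup} is replaced by
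\begin{multline}\label{mup}
\x_k^{t+1}=\argmin_{\x_k}\ m_k(\x_k,\z_k^{[t+1]})+\ip{\y_k^t}{\x_k-\z_k^{t+1}}\\
+\frac{\rho_k}2\norm{\x_k-\z_k^{t+1}}^2.
\end{multline}
Besides \eqref{A2}, the following is assumed in \cite{kjr}.

\begin{assumption}\label{A4}
The gradient $\nabla g_k$ is $L_k$-Lipschitz, and so is $\nabla m_k$ in each of its two arguments.
\end{assumption}

\begin{assumption}\label{A5}
For each $k$, $\rho_k>9L_k+16L_k^3/\rho_k^2$ and
\[
\frac{\rho_kf_k}2>\Big(\frac{8L_k}{\rho_k^2}+\frac1{\rho_k}\Big)L_k^2(T_k+1)^2+\frac{L_kT_k^2}2.
\]
\end{assumption}

Assumption \eqref{A5} also implies a linear condition, namely,
\begin{equation}\label{cond2}
\rho_k>\max\big\{8,\tfrac12(5T_k+7)\big\}L_k\quad\text{for all }k.
\end{equation}
For $T_k\ne3$, this follows from $\rho_k>\max\{9,T_k^2\}L_k$. For $T_k=3$, the second inequality in \eqref{A5} gives $\rho_k>9L_k+32L_k^2/\rho_k$, which forces $\rho_k>11L_k$.

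\begin{theorem}[{cf.\ \cite[Thm.~2]{kjr}}]\label{thm2}
Assume \eqref{A2}, \eqref{A4}, and either \eqref{A5} or just \eqref{cond2}. Then both conclusions of Theorem~\ref{thm} hold for the iterates of \eqref{zup}, \eqref{mup}, and \eqref{yup}.
\end{theorem}

Only the bound on the residual changes; see Appendix~\ref{app:maj}.

\section{Conclusion}\label{sec:con}
The convergence of the asynchronous consensus ADMM of \cite{kjr} follows from one descent inequality for the objective and one bound on the residual. A penalty parameter that grows linearly with the local delay suffices for both the proximal and the majorized variants. Skipped updates require no increase in the penalty, because a variable that does not move contributes no error to the descent inequality.

\appendices

\section{Proof of Lemma~\ref{lem}}\label{app:lem}
\begin{IEEEproof}[Proof of Lemma~\ref{lem}(a)]
For $j\in\cS^t$, the optimality condition of \eqref{zup} is
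\begin{equation}\label{opt}
v_j^t:=\sum_{k\in\N_j}\big(y_{kj}^t+\rho_k(x_{kj}^t-z_j^{t+1})\big)\in\partial\bar h_j(z_j^{t+1}).
\end{equation}
Taking $u=z_j^t$ in \eqref{subgrad} gives
\[
h_j(z_j^{t+1})-h_j(z_j^t)\le\ip{v_j^t}{z_j^{t+1}-z_j^t}.
\]
With $v_j^t$ defined by the same formula, this also holds for $j\notin\cS^t$, since both sides are then zero. Summing over $j$ and grouping the terms by $k$,
\begin{multline*}
\sum_j\big(h_j(z_j^{t+1})-h_j(z_j^t)\big)\le\\
\sum_k\Big(\ip{\y_k^t+\rho_k(\x_k^t-\z_k^t)}{\z_k^{t+1}-\z_k^t}-\rho_k(d_k^t)^2\Big).
\end{multline*}
For each $k$, add the quadratic upper bound implied by \eqref{A1},
\[
g_k(\z_k^{t+1})-g_k(\z_k^t)\le\ip{\nabla g_k(\z_k^t)}{\z_k^{t+1}-\z_k^t}+\tfrac{L_k}2(d_k^t)^2.
\]
By the Cauchy--Schwarz inequality, the two inner products with index $k$ add up to at most $e_k^td_k^t$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lem}(b)]
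Substituting \eqref{xup} into \eqref{yup} gives $\y_k^t=-\nabla g_k(\z_k^{[t]})$ for all $t\ge2$. Since $\rho_k(\x_k^t-\z_k^t)=\y_k^t-\y_k^{t-1}$ by \eqref{yup}, Assumption \eqref{A1} yields
\[
e_k^t\le L_k\norm{\z_k^{[t]}-\z_k^{[t-1]}}+L_k\norm{\z_k^t-\z_k^{[t]}}.
\]
The three time indices lie between $t-T_k-1$ and $t$. By the triangle inequality, each norm is at most $\sum_{i=1}^{T_k+1}d_k^{t-i}$.
\end{IEEEproof}

\section{Proof of Theorem~\ref{thm}}\label{app:thm}
For a real sequence $a$, write $|a|_n:=\big(\sum_{t=t_0}^n(a^t)^2\big)^{1/2}$. Delaying the sequence by a fixed number of steps increases $|a|_n$ by at most a constant, since the only new terms are those preceding $t_0$. Here and below, constants do not depend on $n$.

\begin{IEEEproof}[Proof of Theorem~\ref{thm}(a)]
Lemma~\ref{lem}(b) and the triangle inequality for $|\cdot|_n$ give a constant $C$ such that
\begin{equation}\label{gain}
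|e_k|_n\le\gamma_k|d_k|_n+C,
\end{equation}
where $\gamma_k=2(T_k+1)L_k$. By \eqref{cond}, $c_k:=\rho_k-L_k/2-\gamma_k$ is positive. Sum Lemma~\ref{lem}(a) over $t_0\le t\le n$, and use $\sum_te_k^td_k^t\le|e_k|_n|d_k|_n$ together with \eqref{gain}, to obtain
\[
\sum_k\big(c_k|d_k|_n^2-C|d_k|_n\big)\le F(\z^{t_0})-\mathsf P.
\]
Each summand is bounded from below and tends to infinity with $|d_k|_n$. Hence every $|d_k|_n$ stays bounded as $n\to\infty$, and by \eqref{gain} so does every $|e_k|_n$. In particular, $d_k^t\to0$ and $e_k^t\to0$. The claim follows, because $\norm{\y_k^{t+1}-\y_k^t}\le e_k^{t+1}$ and $\norm{\x_k^{t+1}-\x_k^t}\le d_k^t+(e_k^t+e_k^{t+1})/\rho_k$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm}(b)]
Since $\z^t$ eventually lies in the compact set $\cX$ and $e_k^t\to0$, the iterates are bounded and every limit point satisfies \eqref{kkta} and \eqref{kktc}. Let the iterates converge to $(\x^\star,\z^\star,\y^\star)$ along times $t_i\to\infty$. Fix $j$, and choose $s_i\in[t_i,t_i+B)$ with $j\in\cS^{s_i}$. By part (a), the iterates at times $s_i$ and $s_i+1$ converge to the same point. Therefore $z_j^{s_i+1}\to z_j^\star$ and $v_j^{s_i}\to\sum_{k\in\N_j}y_{kj}^\star$. Inequality \eqref{subgrad} is preserved under limits, so \eqref{opt} gives \eqref{kktb}.
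\end{IEEEproof}

\section{Convergence of the Majorized ADMM}\label{app:maj}
\begin{IEEEproof}[Proof of Theorem~\ref{thm2}]
The update \eqref{xup} entered the preceding proof only through \eqref{gain}. It is therefore enough to establish \eqref{gain} with some $\gamma_k<\rho_k-L_k/2$.

The optimality condition of \eqref{mup}, combined with \eqref{yup}, gives $\y_k^t=-\nabla m_k(\x_k^t,\z_k^{[t]})$ for $t\ge2$. Put
\[
b^t:=\rho_k\norm{\x_k^t-\z_k^t}=\norm{\y_k^t-\y_k^{t-1}},
\]
so that $\norm{\x_k^t-\x_k^{t-1}}\le d_k^{t-1}+(b^t+b^{t-1})/\rho_k$. Using \eqref{A4}, $L_k/\rho_k\le1/8$, and $\nabla g_k(\z_k^t)=\nabla m_k(\z_k^t,\z_k^t)$, it follows for $t\ge t_0$ that
\begin{align*}
b^t&\le\tfrac18(b^t+b^{t-1})+L_kd_k^{t-1}+L_k\sum_{i=1}^{T_k+1}d_k^{t-i},\\
e_k^t&\le\tfrac98b^t+L_k\sum_{i=1}^{T_k}d_k^{t-i}.
\end{align*}
The first line gives $\frac34|b|_n\le(T_k+2)L_k|d_k|_n+C'$ for a constant $C'$. The second then gives \eqref{gain} with $\gamma_k=\frac12(5T_k+6)L_k$, which is less than $\rho_k-L_k/2$ by \eqref{cond2}.
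\end{IEEEproof}

\section{Other Notions of Update Frequency}\label{app:freq}
The frequency $f_k$ might also be understood as a probability or as a long-run average. The proofs of Theorem~\ref{thm}(a), \eqref{kkta}, and \eqref{kktc} only require each node to update once, so they apply in both cases after enlarging $t_0$. This appendix shows that \eqref{kktb} holds almost surely in the first case and can fail in the second.

\subsection{Random updates}
Suppose that $j\in\cS^t$ with probability at least $f_j>0$, conditionally on the past. Let $\hat z_j^{t+1}$ be the minimizer in \eqref{zup}, whether or not it is adopted; it is determined by the past. For $\epsilon>0$, let $A_t$ be the event that $j\in\cS^t$ and $\norm{\hat z_j^{t+1}-z_j^t}>\epsilon$. By Theorem~\ref{thm}(a), almost surely only finitely many $A_t$ occur. By the conditional Borel--Cantelli lemma \cite[Sec.~12.15]{williams}, this implies that $\sum_t\Pr(A_t\mid\text{past})<\infty$ almost surely. The $t$-th term is at least $f_j$ whenever $\norm{\hat z_j^{t+1}-z_j^t}>\epsilon$. Thus $\hat z_j^{t+1}-z_j^t\to0$ almost surely. Since \eqref{opt} holds at every $t$ with $\hat z_j^{t+1}$ in place of $z_j^{t+1}$, taking limits gives \eqref{kktb}.

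\subsection{Long-run averages}
If the iterates converge, then \eqref{kktb} follows from \eqref{opt} along any infinite sequence of update times. Otherwise it can fail, as the following example shows.

The example uses the Whitney--Glaeser extension theorem; see \cite[Sec.~1]{am}. Let $E\subset\R^3$, and suppose that $p:E\to\R$ and $G:E\to\R^3$ satisfy
\begin{equation}\label{whitney}
\begin{aligned}
\norm{G(b)-G(a)}&\le M\norm{b-a},\\
|p(b)-p(a)-\ip{G(a)}{b-a}|&\le M\norm{b-a}^2
\end{aligned}
\end{equation}
for all $a,b\in E$. The theorem provides $\psi:\R^3\to\R$ such that $\nabla\psi=G$ on $E$ and $\nabla\psi$ is $\kappa M$-Lipschitz, where $\kappa$ is an absolute constant.

Put $\theta_t:=t^{1/7}$, $u^t:=(\cos\theta_t,\sin\theta_t,1/\theta_t)$, and $\Delta^t:=u^{t+1}-u^t$. Then $\norm{\Delta^t}\sim\theta_t^{-6}/7$ and $\norm{\Delta^{t+1}-\Delta^t}=O(\theta_t^{-12})$. Define $G^0:=0$, $G^t:=(G^{t-1}-\Delta^t)/2$, and $p^t:=-\sum_{i\ge t}\ip{G^i}{\Delta^i}$. Since $-G^t$ is a geometrically weighted sum of the past $\Delta^i$,
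\[
G^t=O(\theta_t^{-6}),\qquad\norm{G^{t+1}-G^t}=O(\theta_t^{-6})\norm{\Delta^t},
\]
and hence $p^t=O(\theta_t^{-5})$. For $N\le s<t$ with $N$ large, write $r:=\norm{u^t-u^s}$ and
\[
R:=p^t-p^s-\ip{G^s}{u^t-u^s}=\sum_{i=s}^{t-1}\ip{G^i-G^s}{\Delta^i}.
\]
If $\theta_t-\theta_s\le\pi$, then $\sum_{i=s}^{t-1}\norm{\Delta^i}\le3r$, so $\norm{G^t-G^s}=O(\theta_s^{-6})r$ and $R=O(\theta_s^{-6})r^2$. Otherwise the third coordinate gives $r\ge\theta_s^{-2}$, and the bounds on $G$ and $p$ give $\norm{G^t-G^s}=O(\theta_s^{-4})r$ and $R=O(\theta_s^{-1})r^2$. Exchanging $s$ and $t$ changes $|R|$ by at most $\norm{G^t-G^s}r$. Thus \eqref{whitney} holds on $E=\{u^t:t\ge N\}$ with $M=O(1/\theta_N)$. Let $\psi$ be the resulting function.

Now take two adjacent nodes with variables $u\in[-2,2]^3$ and $w\in[-1,1]$. Let $\rho_1=\rho_2=1/2$, $T_1=T_2=0$, $h_1=h_2=g_2=0$, and
\[
g_1(u,w):=\psi(u)+\epsilon\,\phi(u_1)\sin w,
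\]
where $\phi$ is smooth, is supported in $[1/2,3/2]$, and has $\phi(1)=1$. Node 1 always updates, and node 2 updates when $\cos\theta_t\le0$. Since $t^{1/7}$ is uniformly distributed modulo $2\pi$ \cite[Chap.~1]{kn}, the long-run frequencies are $1$ and $1/2$. For large $N$ and small $\epsilon>0$, the constants $L_k$ can be taken small enough that \eqref{A1}--\eqref{A3} hold.

The sequences $\z^t=(u^t,0)$, $\y_k^t=-\nabla g_k(\z^t)$, and $\x_k^t=\z^t+(\y_k^t-\y_k^{t-1})/\rho_k$ satisfy \eqref{zup}--\eqref{yup} for $t>N$. Indeed, $u^t-(2G^t-G^{t-1})=u^{t+1}$, and $\phi(u_1^t)=\phi(u_1^{t-1})=0$ whenever node 2 updates. At the limit point with $u=(1,0,0)$ and $w=0$, however, $y_{12}^\star+y_{22}^\star=-\epsilon\notin\partial\bar h_2(0)=\{0\}$.

\end{document}
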